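# Porosity and the Turnpike Theorem for Convex Discrete-Time Control Systems with Possibly Discontinuous Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a bounded closed convex subset of a Banach space. Zaslavski proved that the turnpike property holds for a residual set of bounded uniformly continuous convex costs on $K\times K$. We show that the exceptional set is σ-porous. The same is true among bounded convex costs which are continuous, lower semicontinuous, or subject to no regularity condition at all. The turnpike is stable under small time-dependent convex perturbations. The results extend to unbounded $K$, for bounded endpoints and costs whose stationary problem has a bounded minimizing sequence. They also extend to controllable closed convex constraints; in the spaces of continuous costs we then require local controllability or weak compactness of $K$. In Zaslavski's setting, if $K$ is not a singleton, the exceptional set is dense and no prescribed rate of approach to the turnpike is generic.

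*Keywords:* Turnpike property, convex function, porous set, strict dissipativity

*2020 Mathematics Subject Classification:* 49J99, 49K40, 54E52

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a Banach space $X$, and let $\Omega\subset K\times K$ be closed and convex. We put $\|(x,y)\|=(\|x\|^2+\|y\|^2)^{1/2}$ and
$$K_R=\{x\in K:\|x\|\le R\},\qquad \Omega_R=\Omega\cap(K_R\times K_R),\qquad S=\{z:(z,z)\in\Omega\}.$$
A *program* of length $n$ is a sequence $\{x_i\}_{i=0}^n$ whose *steps* $\xi_i=(x_i,x_{i+1})$ lie in $\Omega$. It *joins* $x_0$ to $x_n$. The first assumption below is in force throughout. The second is used only where stated.

**Assumption 1.1 (controllability).** For each $R>0$ there are $\ell\ge1$ and $R'\ge R$ such that any $a\in K_R$ is joined to any $b\in K_R$ by a program of length $\ell$ in $K_{R'}$.

**Assumption 1.2 (local controllability).** For each $z\in S$ there is $\ell\ge1$ with the following property. For each $\epsilon>0$, any $a,b\in K$ sufficiently close to $z$ are joined by a program of length $\ell$ which stays within $\epsilon$ of $z$.

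Both hold with $\ell=1$ in the basic case $\Omega=K\times K$. They also hold for the constraint $\|y-x\|\le1$ and for unconstrained controllable linear systems in $\mathbb R^m$. Averaging the steps of a program from $a$ to $a$ shows that $S\ne\emptyset$.

Let $\mathfrak B$ be the set of all convex functions $v:\Omega\to\mathbb R$ which are bounded on bounded sets. Put $\rho_R(u,v)=\sup_{\Omega_R}|u-v|$, with $\sup\emptyset=0$. We give $\mathfrak B$ the complete metric $\rho(u,v)=\sup_\Omega|u-v|$ if $K$ is bounded, and $\rho=\sum_{k\ge1}2^{-k}\min\{1,\rho_k\}$ otherwise. The closed subspaces $\mathfrak L\supset\mathfrak C\supset\mathfrak A$ consist, respectively, of the functions which are lower semicontinuous, continuous, and uniformly continuous on bounded sets.

Given $u_0,\dots,u_{n-1}\in\mathfrak B$, we consider the problem
$$\sum_{i=0}^{n-1}u_i(x_i,x_{i+1})\to\min\quad\text{over programs with prescribed }x_0,x_n.\tag{P}$$
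A program is *$\Delta$-optimal* if its cost exceeds the infimum for its own length and endpoints by at most $\Delta$. The turnpike property says that long, nearly optimal programs stay close to one state, except near the two ends of the time interval.

The classical turnpike theorems of mathematical economics combine strict convexity with a supporting price (see Gale [5] and McKenzie [8]). In control theory this combination appears as strict dissipativity with a linear storage function (see Damm, Grüne, Stieler and Worthmann [1], Grüne and Müller [6] and Trélat and Zhang [9]). Zaslavski [10] replaced strict convexity and compactness by genericity. For bounded $K$ and $\Omega=K\times K$ he proved that the turnpike property holds on a residual subset of $\mathfrak A$. The monograph [11] develops this approach for other classes of systems, and stability under perturbations of the cost is treated in [12, 13]. To our knowledge, the existing generic results for convex costs assume continuity and show only that the exceptional set is of the first category.

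We remove the continuity assumption and replace category by porosity. As in [2], a subset $E$ of a metric space is *porous* if there are $\alpha\in(0,1)$ and $r_0>0$ such that every closed ball of radius $r\le r_0$ contains a closed ball of radius $\alpha r$ which misses $E$. A countable union of porous sets is *σ-porous*, and is of the first category.

For static minimization, Deville and Revalski [4] strengthened the variational principle of [3] to a porosity statement; see also Howlett and Zaslavski [7]. Such statements do not give the turnpike property. For $v(x,y)=|x+y|$ on $[-1,1]^2$, minimization of $v(x,x)$ is well posed, yet $x_i=(-1)^i$ is optimal. The proof in [10] does not give porosity either, because a perturbation of size $\gamma$ yields there a good neighborhood of radius $o(\gamma)$.

Our proof starts from the midpoint inequality behind the classical value-loss estimates. We observe that it survives uniform perturbations proportional to the added penalty, whatever the supporting price of the perturbed cost may be. For discontinuous costs we measure the penalty by a Minkowski functional, as in the definition of the Funk metric.

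For $\zeta,\xi\in\Omega$ let $g(\zeta,\xi)$ be the value at $\xi-\zeta$ of the Minkowski functional of the closed convex set $\{h\in\Omega-\zeta:\|h\|\le1\}$. Thus, for $t>0$,
$$g(\zeta,\xi)\le t\iff \xi=\zeta+t(\xi'-\zeta)\ \text{ for some }\xi'\in\Omega\text{ with }\|\xi'-\zeta\|\le1.\tag{1.1}$$
The function $g(\zeta,\cdot)$ is convex, lower semicontinuous and homogeneous along segments issuing from $\zeta$. It satisfies
$$\|\xi-\zeta\|\le g(\zeta,\xi)\le\max\{1,\|\xi-\zeta\|\}.\tag{1.2}$$

Let $\mathfrak M\subset\mathfrak B$ carry a metric $\varrho$. We take either $d=g$ (*radial type*) or, provided all members of $\mathfrak M$ are continuous, $d(\zeta,\xi)=\|\xi-\zeta\|$ (*norm type*). We call $\mathfrak M$ *admissible* if for each $R$ there is $C\ge1$ such that:

**(M1)** $\rho_R(u,v)\le C\varrho(u,v)$ whenever $\varrho(u,v)\le1/C$;

**(M2)** for $v\in\mathfrak M$, $\zeta\in\Omega_R$ and $t\in(0,1]$, the function $v+t\,d(\zeta,\cdot)^2$ belongs to $\mathfrak M$ and lies within distance $Ct$ of $v$.

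By (1.2), $\mathfrak B$ and $\mathfrak L$ are admissible of radial type. The spaces $\mathfrak C$ and $\mathfrak A$ are admissible of norm type. For bounded $K$, so is the space of Lipschitz convex functions, normed by the supremum plus the Lipschitz constant.

Fix an admissible space $\mathfrak M$ and put $\mu(v)=\inf_{z\in S}v(z,z)$. Let $\mathfrak K_R$ be the set of $v\in\mathfrak M$ for which this infimum equals the infimum over $S\cap K_R$, and let $\mathfrak K=\bigcup_R\mathfrak K_R$. **If $K$ is bounded, then $\mathfrak K=\mathfrak M$.** In general $\mathfrak K$ contains every $v\in\mathfrak M$ such that $v(z,z)\to\infty$ as $\|z\|\to\infty$, and outside $\mathfrak K$ the infimum is not attained.

We will construct a set $\mathfrak F\subset\mathfrak K$ such that **$\mathfrak K\setminus\mathfrak F$ is σ-porous in $\mathfrak M$** and the next two theorems hold.

**Theorem 1.3.** *Let $w\in\mathfrak F$. There is a unique $y_w\in S$ with $w(y_w,y_w)=\mu(w)$, and the following assertions hold.*

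*(i) There is a linear functional $p$ on the span of $K-K$, bounded on each $K_R-K_R$, such that $w(x,y)-\mu(w)-p(y-x)$ is nonnegative on $\Omega$ and bounded away from zero outside each neighborhood of $(y_w,y_w)$.*

*(ii) For each $\epsilon>0$ there are $\delta>0$ and a neighborhood $\mathfrak U$ of $w$ in $\mathfrak B$ such that $u\in\mathfrak U$, $y\in S$ and $u(y,y)\le\mu(u)+\delta$ imply $\|y-y_w\|\le\epsilon$.*

**Theorem 1.4.** *Suppose that $\mathfrak M$ is of radial type, or that it is of norm type and Assumption 1.2 holds. Let $w\in\mathfrak F$ and $\epsilon,M>0$. There are $\delta\in(0,\epsilon)$, an integer $N\ge1$ and a neighborhood $\mathfrak U$ of $w$ in $\mathfrak B$ with the following properties. Let $n\ge2N$ and $u_0,\dots,u_{n-1}\in\mathfrak U$, and let $\{x_i\}_{i=0}^n$ be a $\Delta$-optimal program with $x_0,x_n\in K_M$.*

*(i) At most $N(1+\Delta)$ indices $i$ satisfy $\|x_i-y_w\|>\epsilon$.*

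*(ii) If $\Delta\le\delta$, there are integers $\tau_1\in[0,N]$ and $\tau_2\in[n-N,n]$ such that*
$$\|x_i-y_w\|\le\epsilon,\qquad \tau_1\le i\le\tau_2.$$
*One can take $\tau_1=0$ if $x_0\in S$ and $w(x_0,x_0)\le\mu(w)+\delta$. For norm type one can also do so if $\|x_0-y_w\|\le\delta$. The same conditions on $x_n$ allow $\tau_2=n$.*

For bounded $K$, $\Omega=K\times K$ and $\mathfrak M=\mathfrak A$, these statements contain Theorems 1.2 and 1.3 of [10], now with a σ-porous exceptional set. For $\mathfrak M=\mathfrak B$, neither continuity nor semicontinuity is assumed, and $y_w$ need not be an interior point.

When $K$ is weakly compact, local controllability is not needed for continuous costs either.

**Theorem 1.5.** *Let $K$ be weakly compact and let $\mathfrak M$ be $\mathfrak C$ or $\mathfrak A$. There is $\mathfrak F'\subset\mathfrak F$ with σ-porous complement in $\mathfrak M$ such that, for $w\in\mathfrak F'$ and $\epsilon>0$, there are $\delta>0$ and $N\ge1$ with the following property. If $n\ge2N$ and $u_0,\dots,u_{n-1}\in\mathfrak B$ satisfy $\rho(u_i,w)\le\delta$, then every $\delta$-optimal program satisfies $\|x_i-y_w\|\le\epsilon$ for $N\le i\le n-N$.*

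The last theorem limits further improvement. Let $N_v(\epsilon)$ be the least integer $N\ge1$ for which there are $y\in K$ and $\delta>0$ such that every $\delta$-optimal program for $u_i\equiv v$, of any length $n\ge2N$, satisfies $\|x_i-y\|\le\epsilon$ for $N\le i\le n-N$. If there is no such $N$, put $N_v(\epsilon)=\infty$.

**Theorem 1.6.** *Let $K$ be bounded and not a singleton, let $\Omega=K\times K$, and let $\mathfrak M$ be $\mathfrak A$ or $\mathfrak B$.*

*(i) The set of $v$ such that $N_v(\epsilon)=\infty$ for some $\epsilon>0$ is dense in $\mathfrak M$.*

*(ii) For each $\psi:(0,1)\to(0,\infty)$, the set of $v$ with $\limsup_{\epsilon\to0}N_v(\epsilon)/\psi(\epsilon)=\infty$ is residual in $\mathfrak M$.*

In this setting, therefore, the exceptional set cannot be made nowhere dense, and the exponential estimate $N_v(\epsilon)=O(\log(1/\epsilon))$ holds only on a set of the first category.

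## 2. Preliminary results

Let $Y=\bigcup_{t>0}t(K-K)$, which is the span of $K-K$. We begin with an algebraic form of the classical construction of a supporting price.

**Proposition 2.1.** *Let $v\in\mathfrak B$ and $\mu(v)>-\infty$. There is a linear functional $p$ on $Y$, bounded on each $K_R-K_R$, such that*
$$p(y-x)\le v(x,y)-\mu(v),\qquad(x,y)\in\Omega.\tag{2.1}$$

**Proof.** The mean $(x,y)$ of the steps of a program of length $\ell$ from $a$ to $b$ lies in $\Omega$ and satisfies $y-x=(b-a)/\ell$. Hence, for every $h\in Y$,
$$\varphi(h)=\inf\{t^{-1}(v(x,y)-\mu(v)):t>0,\ (x,y)\in\Omega,\ y-x=th\}<\infty.$$
The function $\varphi$ is positively homogeneous and $\varphi(0)=0$.

Suppose that $(x_j,y_j)\in\Omega$ and $y_j-x_j=t_jh_j$ for $j=1,2$. Put $t=t_1t_2/(t_1+t_2)$. The convex combination $(x,y)=\sum_j(t/t_j)(x_j,y_j)$ satisfies $y-x=t(h_1+h_2)$ and
$$t^{-1}(v(x,y)-\mu(v))\le\sum_jt_j^{-1}(v(x_j,y_j)-\mu(v)).$$
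Taking $h_2=-h_1$ shows that $\varphi$ is finite, and the general case shows that it is subadditive. By the Hahn–Banach theorem there is a linear $p\le\varphi$, and it satisfies (2.1).

For $a,b\in K_R$, summing (2.1) along the program of Assumption 1.1 gives $p(b-a)\le\ell(\sup_{\Omega_{R'}}v-\mu(v))$. Interchanging $a$ and $b$ gives the lower bound. □

For each $v\in\mathfrak K$ fix such a functional $p_v$ and put
$$L_v(x,y)=v(x,y)-\mu(v)-p_v(y-x).$$
This function is convex, nonnegative and bounded on bounded sets. Along a program, the sums of $v$ and of $L_v$ differ by a quantity depending only on the length and the endpoints. In particular, for bounded $K$, $\mu(v)$ is the minimal growth rate used in [10].

For integers $R,k\ge1$ let $\mathfrak G(R,k)$ be the set of $u\in\mathfrak K_R$ for which there are $\zeta=(z,z)\in\Omega_R$ and $\eta\in(0,1/k]$ such that
$$L_u(\zeta)\le\eta,\qquad\text{and}\qquad L_u(\xi)\le\eta\ \Longrightarrow\ d(\zeta,\xi)\le1/k\quad(\xi\in\Omega).\tag{2.2}$$

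**Proposition 2.2.** *Let $v\in\mathfrak M$, $t\in(0,1]$ and $\beta=t/(24k^2)$. Suppose that $\zeta=(z,z)\in\Omega_R$ satisfies*
$$v(\zeta)\le\inf\{v(y,y):y\in S\cap K_R\}+\beta,$$
*and put $v'=v+t\,d(\zeta,\cdot)^2$. Then every $u\in\mathfrak K_R$ with $\rho_{R+1}(u,v')\le\beta$ belongs to $\mathfrak G(R,k)$.*

**Proof.** Put $\eta=3\beta$. Since $u\in\mathfrak K_R$, $v'\ge v$ and $v'(\zeta)=v(\zeta)$, we have
$$\mu(u)\ge v(\zeta)-2\beta\ge u(\zeta)-3\beta.$$
Thus $L_u(\zeta)\le\eta$.

Suppose that $L_u(\xi)\le\eta$ and $d(\zeta,\xi)>1/k$. Moving $\xi$ along the segment towards $\zeta$ and using convexity, we may assume that $L_u(\xi)\le\eta$ and $d(\zeta,\xi)=1/k$. Then $\xi$ and $\omega=(\xi+\zeta)/2$ lie in $\Omega_{R+1}$.

Write $J(f)=f(\xi)+f(\zeta)-2f(\omega)$. Homogeneity gives $J(d(\zeta,\cdot)^2)=1/(2k^2)$, and convexity gives $J(v)\ge0$. Hence $J(v')\ge12\beta$. Since $J$ vanishes on affine functions,
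$$J(L_u)=J(u)\ge J(v')-4\beta\ge8\beta.$$
But $L_u(\omega)\ge0$, so $J(L_u)\le2\eta=6\beta$. This contradiction proves (2.2). □

**Proposition 2.3.** *The set $\mathfrak K_R\setminus\mathfrak G(R,k)$ is porous in $\mathfrak M$.*

**Proof.** We may assume that $S\cap K_R\neq\emptyset$, since otherwise $\mathfrak K_R$ is empty. Let $C$ be the constant in (M1) and (M2) for the radius $R+1$, and let $\alpha=1/(48C^2k^2)$.

Given $v\in\mathfrak M$ and $r\in(0,1]$, form $v'$ as in Proposition 2.2 with $t=r/(2C)$. Then $v'\in\mathfrak M$ and $\varrho(v',v)\le r/2$. If $\varrho(u,v')\le\alpha r$, then $\varrho(u,v)\le r$ and $\rho_{R+1}(u,v')\le C\alpha r=\beta$. By Proposition 2.2, $u\notin\mathfrak K_R\setminus\mathfrak G(R,k)$. □

Define
$$\mathfrak F=\bigcup_{R\ge1}\bigcap_{k\ge1}\mathfrak G(R,k).$$
The set $\mathfrak K\setminus\mathfrak F$ is covered by the sets in Proposition 2.3, so it is σ-porous.

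The functional $p_v$ is not claimed to be continuous. In Sections 4 and 5 we use the following substitute.

**Proposition 2.4.** *Suppose either that $K$ is weakly compact and $v\in\mathfrak C$, or that $K$ is bounded, $\Omega=K\times K$ and $v\in\mathfrak A$. For each $\beta>0$ there is $q\in X^*$ such that*
$$v(x,y)\ge\mu(v)-\beta+q(y-x),\qquad(x,y)\in\Omega.$$

**Proof.** We claim that $v(x,y)\ge\mu(v)-\beta$ whenever $\|y-x\|$ is small enough. In the second case this follows from uniform continuity. In the first case, if the claim failed, the weakly compact set $\{v\le\mu(v)-\beta\}$ would contain points $(x_j,y_j)$ with $\|y_j-x_j\|\to0$. A weak cluster point would have the form $(z,z)$, contradicting the definition of $\mu(v)$.

Since $v$ is bounded, the claim gives $c>0$ such that $v(x,y)+c\|y-x\|\ge\mu(v)-\beta$ on $\Omega$. The function
$$\phi(h)=\inf\{v(x,y)+c\|y-x-h\|:(x,y)\in\Omega\}$$
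is convex and Lipschitz on $X$. Any subgradient $q$ at $0$ satisfies
$$v(x,y)\ge\phi(y-x)\ge\phi(0)+q(y-x)\ge\mu(v)-\beta+q(y-x).\qquad\square$$

## 3. Proof of Theorems 1.3 and 1.4

Fix $w\in\mathfrak F$. Write $L=L_w$, $p=p_w$ and $\Lambda(R)=\sup_{\Omega_R}L$. Choose $R_1$ such that $w\in\mathfrak G(R_1,k)$ for all $k$, and let $\zeta_k=(z_k,z_k)$ and $\eta_k$ satisfy (2.2). By convexity,
$$L(\zeta_k+k^{-1}(\xi-\zeta_k))\le(1+\Lambda(R))/k,\qquad\xi\in\Omega_R.\tag{3.1}$$

**Lemma 3.1.** *There is $y_w\in S$ such that $\bar\xi=(y_w,y_w)$ satisfies $L(\bar\xi)=0$. For each $\epsilon\in(0,1)$ there is $\kappa\in(0,\epsilon)$ such that*
$$L(\xi)\ge\kappa\quad\text{for all }\xi\in\Omega\text{ with }\|\xi-\bar\xi\|\ge\epsilon.\tag{3.2}$$

**Proof.** Choose $y_j\in S$ with $L(y_j,y_j)\to0$. For each $k$, (2.2) gives $d(\zeta_k,(y_j,y_j))\le1/k$ for all large $j$. Since $d$ dominates the norm distance, $\{y_j\}$ is a Cauchy sequence. Its limit $y_w$ lies in $S$. By lower semicontinuity of $d(\zeta_k,\cdot)$, we have $d(\zeta_k,\bar\xi)\le1/k$ for every $k$.

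For norm type, continuity of $w$ gives $L(\bar\xi)=0$. For radial type, (1.1) and (3.1) give $L(\bar\xi)\le(1+\Lambda(R_1+1))/k$ for every $k$, so again $L(\bar\xi)=0$.

Finally, $L(\xi)\le\eta_k$ implies $\|\xi-\bar\xi\|\le2/k$. This yields (3.2). □

**Lemma 3.2.** *Let $\epsilon$ and $\kappa$ be as in Lemma 3.1, $R\ge\|y_w\|+1$ and $0<\delta\le\kappa/4$. If $u\in\mathfrak B$ and $\rho_R(u,w)\le\delta$, then*
$$u(x,y)-\mu(w)-p(y-x)\ge\min\{L(x,y),\kappa\}-\delta,\qquad(x,y)\in\Omega.$$

**Proof.** Denote the left side by $f$. The inequality is clear at points $\xi$ with $\|\xi-\bar\xi\|\le1$, since these lie in $\Omega_R$. For any other $\xi$, let $\xi'$ be the point of the segment $[\bar\xi,\xi]$ at distance $1$ from $\bar\xi$. Then $f(\xi')\ge\kappa-\delta>\delta\ge f(\bar\xi)$. Convexity gives $f(\xi)\ge f(\xi')\ge\kappa-\delta$. □

**Proof of Theorem 1.3.** Lemma 3.1 gives existence, uniqueness and (i). For (ii), assume $\epsilon<1$, take $\delta=\kappa/4$ and $R=\|y_w\|+1$, and let $\mathfrak U=\{u\in\mathfrak B:\rho_R(u,w)\le\delta\}$. If $u\in\mathfrak U$ and $u(y,y)\le\mu(u)+\delta$, then
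$$u(y,y)\le u(\bar\xi)+\delta\le\mu(w)+2\delta.$$
Lemma 3.2 gives $L(y,y)\le3\delta<\kappa$, and (3.2) applies. □

**Lemma 3.3.** *Under the hypothesis of Theorem 1.4 there are $\ell_0$ and $R_0$ such that, for each $\theta>0$, one can find $W\subset K$ and $\eta>0$ with the following properties.*

*(a) If $(x,y)\in\Omega$ and $L(x,y)\le\eta$, then $x,y\in W$. For norm type, $W$ also contains every point of $K$ within $\eta$ of $y_w$.*

*(b) Any two points of $W$ are joined by a program of length $\ell_0$ in $K_{R_0}$ with $L\le\theta$ at every step.*

**Proof.** *Radial type.* Let $\ell_0$ and $R_0$ be given by Assumption 1.1 for the radius $R_1+1$. Choose $k$ with $(1+\Lambda(R_0))/k\le\theta$, and put
$$W=z_k+k^{-1}(K_{R_1+1}-z_k),\qquad\eta=\eta_k.$$
Property (a) follows from (2.2) and (1.1). The map $x\mapsto z_k+k^{-1}(x-z_k)$ takes programs in $K_{R_0}$ to programs in $K_{R_0}$. Apply it to the programs of Assumption 1.1 and use (3.1) to obtain (b).

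*Norm type.* Let $\ell_0$ be given by Assumption 1.2 at $y_w$, and let $R_0=\|y_w\|+1$. If $a,b\in K$ tend to $y_w$, they can be joined by programs $\{c_j\}_{j=0}^{\ell_0}$ converging to $y_w$. By (2.1) and continuity of $w$,
$$p(b-a)\le\sum_{j=0}^{\ell_0-1}(w(c_j,c_{j+1})-\mu(w))\to0.$$
Interchanging $a$ and $b$ shows that $p(b-a)\to0$. Thus $L$ is continuous at $\bar\xi$. By Assumption 1.2, property (b) holds for $W=\{x\in K:\|x-y_w\|\le r\}$ when $r$ is small. By (3.2), property (a) then holds for small $\eta\le r$. □

**Proof of Theorem 1.4.** Assume $\epsilon<1$ and take $\kappa$ from Lemma 3.1. Choose $\ell\ge\ell_0$ and $R\ge\max\{R_0,\|y_w\|+1\}$ such that every point of $K_M$ is joined to $y_w$, and from $y_w$, by programs of length $\ell$ in $K_R$. This is possible by Assumption 1.1, since such programs can be lengthened by resting at $y_w$.

Apply Lemma 3.3 with $\theta=\kappa/(16\ell)$, and decrease $\eta$ so that $\eta\le\kappa$. Note that $y_w\in W$. Put
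$$\delta=\frac{\eta}{64\ell},\qquad A=2\ell\Lambda(R)+1,\qquad\mathfrak U=\{u\in\mathfrak B:\rho_R(u,w)\le\delta\},$$
and fix an integer $N>4\ell+8(A+1)/\eta$. Let $u_i$ and $\{x_i\}$ be as in the theorem.

*Division into windows.* Define $0=T_0<T_1<\dots<T_m=n$ as follows. If $T_j<n$, let $T_{j+1}$ be the least $i\in[T_j+2\ell,n-2\ell]$ with $x_i\in W$, and let $T_{j+1}=n$ if there is none. Every window $[T,T']=[T_j,T_{j+1}]$ has length at least $2\ell$. Call a window *inner* if $x_T,x_{T'}\in W$. Only the first and the last window can fail to be inner.

For a given window put
$$\Sigma=\sum_{i=T}^{T'-1}\min\{L(\xi_i),\kappa\}.$$
If $T\le i<T'$ and $L(\xi_i)\le\eta$, then $x_i\in W$, so $i<T+2\ell$ or $i>n-2\ell$. There are at most $4\ell$ such indices. Therefore
$$T'-T\le4\ell+\Sigma/\eta.\tag{3.3}$$

*Comparison.* On the window, replace the program by one in $K_R$ which goes from $x_T$ to $y_w$ in $\ell$ steps, rests there, and goes to $x_{T'}$ in the last $\ell$ steps. Let $E$ be the sum of $L$ along this replacement. Always $E\le2\ell\Lambda(R)$. On an inner window, Lemma 3.3(b) allows us to arrange $E\le2\ell\theta=\kappa/8$.

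Let $G$ be the resulting decrease of the cost in (P). The terms containing $\mu(w)$ and $p$ are the same for the two programs. Hence Lemma 3.2 and (3.3) give
$$G\ge\Sigma-E-2(T'-T)\delta\ge\Sigma/2-E-\kappa/8.$$
Consequently,
$$G\ge\Sigma/2-\kappa/4\ \text{ on inner windows},\qquad G\ge\Sigma/2-A\ \text{ on all windows}.\tag{3.4}$$
Replacements on different windows can be made simultaneously. So the sum of $G$ over any family of windows is at most $\Delta$.

*Proof of (i).* Call the step $\xi_i$ *far* if $\|\xi_i-\bar\xi\|\ge\epsilon$. Each far step contributes $\kappa$ to $\Sigma$. By (3.4), an inner window with $f\ge1$ far steps has $G\ge f\kappa/4$. Let $F$ be the total number of far steps. Summing over the windows which contain one gives $F\kappa/4-2A\le\Delta$. The number of indices with $\|x_i-y_w\|>\epsilon$ is thus at most
$$F+1\le1+(8A+4\Delta)/\kappa\le N(1+\Delta).$$

*Proof of (ii).* Let $\Delta\le\delta$. Since $\delta<\kappa/4$, no inner window contains a far step. By (3.4), every window has $\Sigma\le2(A+1)$, and so by (3.3) its length is less than $N$. In particular $m\ge3$.

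Put $\tau_1=0$ if $x_0\in W$, and $\tau_1=T_1$ otherwise. Put $\tau_2=n$ if $x_n\in W$, and $\tau_2=T_{m-1}$ otherwise. Then $[\tau_1,\tau_2]$ is a nonempty union of inner windows, so $\|x_i-y_w\|\le\epsilon$ on it. By Lemma 3.3(a) and $\delta\le\eta$, each endpoint condition in the theorem places the corresponding endpoint in $W$. □

## 4. Proof of Theorem 1.5

Fix $\ell$ such that any two points of $K$ are joined by a program of length $\ell$. For $\zeta=(z,z)\in\Omega$ and $s\in(0,1]$ put $\Omega(\zeta,s)=\zeta+s(\Omega-\zeta)$. These subsets of $\Omega$ contain $\zeta$ and increase with $s$.

Let $\mathfrak H(k)$ be the set of $u\in\mathfrak M$ such that, for some $\zeta$ and $s$ of this kind,
$$L_u\le s/k\quad\text{on }\Omega(\zeta,s).\tag{4.1}$$
We will see that this flatness lets a program leave its course at small extra cost, provided that it does so slowly.

**Lemma 4.1.** *The set $\mathfrak M\setminus\mathfrak H(k)$ is σ-porous.*

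**Proof.** Fix an integer $V\ge1$. We show that $\{u\in\mathfrak M\setminus\mathfrak H(k):\sup|u|\le V-1\}$ is porous, with $\alpha=1/(160Vk\ell^2)$ and $r_0=1$.

Let $v\in\mathfrak M$ and $r\in(0,1]$. If $\sup|v|>V$, the whole ball of radius $r$ about $v$ misses this set. Assume therefore that $\sup|v|\le V$. By Proposition 2.4 there is $q\in X^*$ with $q(y-x)\le v(x,y)-\mu(v)+r/4$ on $\Omega$. Summation along programs gives $|q|\le3V\ell$ on $K-K$. Put
$$f(x,y)=\mu(v)+r/4+q(y-x),\qquad v'=\max\{v,f\}.$$
Then $v'\in\mathfrak M$ and $\rho(v',v)\le r/2$.

Choose $\zeta=(z,z)\in\Omega$ with $v(\zeta)\le\mu(v)+r/8$, and let $s=r/(40V\ell)$. On $\Omega(\zeta,s)$ we have
$$v\le\mu(v)+r/8+2Vs\le\mu(v)+r/4-3V\ell s\le f,$$
so $v'=f$ there.

Put $\beta=\alpha r=s/(4k\ell)$ and suppose that $u\in\mathfrak M$ satisfies $\rho(u,v')\le\beta$. Then $\rho(u,v)\le r$ and $\mu(u)\ge\mu(v)+r/4-\beta$. With $e=q-p_u$ on $Y$, we obtain
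$$0\le L_u(x,y)\le2\beta+e(y-x),\qquad(x,y)\in\Omega(\zeta,s).\tag{4.2}$$
For $(x,y)\in\Omega(\zeta,s)$, contracting a suitable program towards $z$ joins $y$ to $x$ by $\ell$ steps in $\Omega(\zeta,s)$. Summing (4.2) over these steps gives $e(y-x)\le2\ell\beta$. Hence $L_u\le2(\ell+1)\beta\le s/k$ on $\Omega(\zeta,s)$, and $u\in\mathfrak H(k)$. □

**Lemma 4.2.** *Let $w\in\bigcap_k\mathfrak H(k)$, $L=L_w$ and $\theta>0$. There is $N\ge1$ such that every program $\{x_i\}_{i=-N}^N$ can be replaced by a program with the same endpoints whose steps $\tilde\xi_i$ satisfy*
$$\sum_{i=-N}^{N-1}L(\tilde\xi_i)\le\sum_{i=-N}^{N-1}L(\xi_i)-L(\xi_0)+\theta.$$

**Proof.** Let $\Lambda=\sup_\Omega L$. Choose $k\ge\ell^2$ with $(8+2\ell^2\Lambda)/\sqrt k\le\theta$, and take $\zeta=(z,z)$ and $s$ from (4.1). Put $m=\lceil\sqrt k/s\rceil$ and $N=m+\ell$. Then
$$\sqrt k\le ms\le2\sqrt k,\qquad m\ge\ell/s,\qquad N\le2m.$$

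For $j=1,\dots,m$ let $P^j$ be a program which equals $x_i$ for $|i|\ge j+\ell$ and equals $z$ for $|i|\le j$. The two gaps are filled by programs of length $\ell$. The replacement is the average of $P^1,\dots,P^m$.

Put $i^*=\max\{i,-i-1\}$. The $i$-th step of $P^j$ equals $\xi_i$ if $j\le i^*-\ell$, and equals $\zeta$ if $j>i^*$. The number of $j\in\{1,\dots,m\}$ with $j>i^*-\ell$ is $\nu_i=\min\{m,N-i^*\}\ge1$. Thus
$$\tilde\xi_i=(1-\nu_i/m)\,\xi_i+(\nu_i/m)\,\chi_i,$$
where $\chi_i$ is the mean of $\nu_i$ points of $\Omega$, at most $\ell$ of which differ from $\zeta$.

If $\nu_i\ge\ell/s$, then $\chi_i\in\Omega(\zeta,s)$ and $L(\chi_i)\le s/k$. There are at most $2\ell/s$ other indices, and for each of them convexity gives $(\nu_i/m)L(\chi_i)\le s/k+\ell\Lambda/m$. Therefore
$$\sum_iL(\tilde\xi_i)\le\sum_i\Big(1-\frac{\nu_i}m\Big)L(\xi_i)+\frac{2Ns}k+\frac{2\ell^2\Lambda}{ms}.$$
The last two terms add up to at most $\theta$. Since $\nu_0=m$ and $L\ge0$, the lemma follows. □

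**Proof of Theorem 1.5.** Put $\mathfrak F'=\mathfrak F\cap\bigcap_k\mathfrak H(k)$. Since $\mathfrak K=\mathfrak M$, its complement is σ-porous by Proposition 2.3 and Lemma 4.1.

Let $w\in\mathfrak F'$ and $\epsilon\in(0,1)$. Take $\kappa$ from Lemma 3.1, whose proof does not use Assumption 1.2. Take $N$ from Lemma 4.2 with $\theta=\kappa/4$, and put $\delta=\kappa/(10N)$.

For a $\delta$-optimal program and $N\le i\le n-N$, make the replacement of Lemma 4.2 on $[i-N,i+N]$. The cost in (P) decreases by at least $L(\xi_i)-\theta-4N\delta$. Hence
$$L(\xi_i)\le\theta+4N\delta+\delta<\kappa,$$
and (3.2) gives $\|x_i-y_w\|\le\epsilon$. □

## 5. Proof of Theorem 1.6

Let $v\in\mathfrak M$ and $r>0$. Choose a linear $q$ with $v(x,y)\ge\mu(v)-r+q(y-x)$, using Proposition 2.4 for $\mathfrak A$ and Proposition 2.1 for $\mathfrak B$. Put
$$v'(x,y)=\max\{v(x,y),\ \mu(v)+r+q(y-x)\}+r\|y-x\|.$$
Then $v'\in\mathfrak M$ and $\rho(v',v)\le r(2+\operatorname{diam}K)$, so functions of this form are dense.

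Choose $a\in K$ with $v(a,a)<\mu(v)+r$. By convexity, a point $b\ne a$ close to $a$ on a segment in $K$ satisfies the same inequality. Let $c\in\{a,b\}$ and $N\ge1$. Then $v'(c,c)=\mu(v)+r$, and every program with $x_0=x_{2N}=c$ satisfies
$$\sum_{i=0}^{2N-1}v'(x_i,x_{i+1})\ge2Nv'(c,c)+2r\|x_N-c\|.\tag{5.1}$$

Let $0<\epsilon<\|a-b\|/4$, and suppose that $u\in\mathfrak M$ satisfies $\rho(u,v')<r\epsilon/(4N)$. If such a program is $\delta$-optimal for $u$ with $\delta\le r\epsilon$, comparison with the constant program bounds the left side of (5.1) by $2Nv'(c,c)+2r\epsilon$. Hence $\|x_N-c\|\le\epsilon$.

Such programs exist for $c=a$ and for $c=b$, with arbitrarily small $\delta$. No point lies within $2\epsilon$ of both $a$ and $b$. Consequently,
$$N_u(\epsilon)>N\quad\text{whenever }\rho(u,v')<r\epsilon/(4N).\tag{5.2}$$

Taking $u=v'$ and letting $N$ be arbitrary proves (i). For (ii), fix an integer $j\ge1$ and apply (5.2) with $\epsilon<1/j$ and $N\ge j\psi(\epsilon)$. It follows that the set
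$$\{u\in\mathfrak M:N_u(\epsilon)>j\psi(\epsilon)\text{ for some }\epsilon<1/j\}$$
has dense interior. The intersection of these sets over $j$ is residual, and each of its members satisfies (ii). □
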